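# Choice Bandits without a Condorcet Winner: Competing with the Best Set by Offering a Larger One

Claude

*Autonomous unpublished manuscript*

**Abstract.** In choice bandits, a learner offers at most $k$ of $n$ arms in each trial and sees only which one is chosen. We study this problem without assuming that any single arm is best. The loss of a set is the largest share of choices that $\ell$ omitted arms could take from it. The benchmark is $1+\gamma$ times the loss of the best set of $m$ arms.

For every *regular* choice model, a class containing all random utility models, and $k\ge 21m/\gamma$, an efficient algorithm has regret $O(\min\{\ell,m\}\,n/(\gamma^2k))$ against any fixed set of rivals. This holds for all $\ell$ and all horizons at once, and it is optimal up to the factor $\gamma^{-2}$ for $n\ge2k$ and long horizons. The condition on $k$ is tight up to a constant. If $m\ge4$ and $k\le m/(32\gamma)$, then already for $\ell=1$ the worst-case regret over regular models and horizons is $\Omega(n^{\lfloor m/2\rfloor-1})$ as $n\to\infty$.

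For random utility models and $k\ge Cm\gamma^{-2}\ln(2/\gamma)$, a second algorithm has regret $\tilde O(mn/(\gamma^4k))$ even if the rivals are selected after each set is offered. It also finds one set that is near-optimal for every $\ell$ simultaneously.

## A Introduction and Organization

A choice model assigns a distribution $(P_{i|S})_{i\in S}$ to each nonempty $S\subseteq[n]$. In trial $t$ the learner offers a nonempty set $S_t$ with $|S_t|\le k<n$ and observes a winner $y_t\sim P_{\cdot|S_t}$. Agarwal, Johnson and Agarwal [1] introduced this problem. They showed that the roughly $n^k$ sets need not be explored one by one if there is a *generalized Condorcet winner* (GCW), an arm that is the likeliest choice in every set containing it.

When tastes differ, however, the reason to offer several arms is that no single arm serves everyone. Indeed, each real dataset in [1] is first restricted to a subset of arms that has a GCW. We ask whether a learner can instead compete with the best *set* of arms, with no parametric model and with regret still linear in $n$.

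**Models.** A model is *regular* if $P_{i|S'}\le P_{i|S}$ whenever $i\in S\subseteq S'$. In a *random utility model* (RUM), each user draws a ranking from an arbitrary fixed distribution and chooses the highest-ranked offered arm. Every RUM is regular, including mixed logit and correlated probit.

**Loss.** The share that a set $Q$ of rivals takes from $S$, and the worst case over $\ell$ rivals, are
$$d(Q,S)=\sum_{i\in Q\setminus S}P_{i|Q\cup S},\qquad \lambda_\ell(S)=\max_{|Q|\le\ell}d(Q,S).$$
We write $d(i,S)$ for $d(\{i\},S)$. In a RUM, $\lambda_1(S)<1/2$ says that $S$ is a Condorcet winning set [8], and $\lambda_n(S)$ is the fraction of users whose favorite arm is missing from $S$. For a GCW $i^*\notin S$, the regret in [1] equals $(|S|+1)\,d(i^*,S)-1$, so it is built from the same unobserved share.

**Regret.** Fix $m\ge1$ and $\gamma\in(0,1]$, and let $\mathrm{OPT}_\ell=\min_{1\le|A|\le m}\lambda_\ell(A)$. The *fixed-rival* and *best-rival* regrets are
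$$R^{\rm fix}_\ell(T)=\max_{|Q|\le\ell}\mathbf E\sum_{t\le T}d(Q,S_t)-(1+\gamma)\,T\,\mathrm{OPT}_\ell,$$
$$R^{\rm best}_\ell(T)=\sum_{t\le T}\big(\lambda_\ell(S_t)-(1+\gamma)\,\mathrm{OPT}_\ell\big)_+ .$$
Clearly $R^{\rm fix}_\ell\le\mathbf E R^{\rm best}_\ell$. The second notion requires the individual sets to be good, and gives no credit for randomizing among them.

**Results.**

- For regular models and $k\ge21m/\gamma$, the fixed-rival regret is $O(\min\{\ell,m\}n/(\gamma^2k))$ (Theorem 2). The bound involves no gap and no horizon, and it improves linearly with $k$.
- This rate is optimal for constant $\gamma$ and $n\ge 2k$. For regular models, $m/\gamma$ is the right order for $k$ (Theorem 1).
- For RUMs and $k\ge Cm\gamma^{-2}\ln(2/\gamma)$, the best-rival regret is $\tilde O(mn/(\gamma^4k))$ (Theorem 3). A single set serves all $\ell$ (Corollary 1).

Regularity and the GCW condition are incomparable, and our regret differs from that of [1], so these results do not imply the bounds there. We have not optimized constants, and those in Theorem 3 are large.

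Section B reviews earlier work, and Section C records three consequences of regularity. Section D proves the lower bounds. Section E presents the basic algorithm and its key inequalities. Sections F and G prove the two upper bounds. Section H contains a martingale fact.

## B Related Work

Table 1 summarizes the closest settings.

| Problem | Rep. paper | Model | Feedback per user | Guarantee |
|---|---|---|---|---|
| Choice bandits | [1] | has a GCW | one choice | gap-dependent regret against the GCW |
| Probing with labels | [5] | rankings | one choice | shortfall $O((n+T)/k)$ against one arm |
| Stable committees | [9] | rankings | full ranking | $\lambda_1=O(1/k)$ |
| Pluralistic leaderboards | [13] | rankings | $\tilde O(k)$ duels | $\lambda_1=O(1/k)$ |
| Ensemble selection | [14] | rankings | repeated duels | approximates the best $1-\lambda_1$ |
| **Competing with a set** | **This paper** | **regular / RUM** | **one choice** | **$(1+\gamma)\mathrm{OPT}_\ell$ for all $\ell$, using larger sets** |

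Table 1: Related settings, in our notation.

**Dueling and battling bandits:** Von Neumann winners [2] and Copeland winners [3] remove the Condorcet assumption for duels. The target there is an arm or a lottery over arms. For best-arm identification under multinomial logit, larger sets do not reduce the worst-case cost of winner feedback [4]. In contrast, our target is a set, and the optimal regret falls as $1/k$.

**Bandits with set-valued actions:** Best-of-$k$ bandits [6] and $m$-set bandits with winner feedback [7] compare with sets of the size that is played, and both have strong lower bounds. We allow the learner a larger set than the comparator, as in the analysis of paging [17].

**Bandits with probing:** The closest algorithm is the label policy of Guan [5]. It samples arms independently and reinforces the winner through a square-root regularizer. Its shortfall against one fixed arm is $O((n+T)/k)$. We add a deterministic core and count only pivotal wins. This replaces the worst-case term $T/k$ by $1+\gamma$ times the loss of the best set, which can be arbitrarily small. The potential we use is that of [15], and the symmetry argument is in the spirit of Clarkson's sampling method [16]. Bounds in terms of the mass outside the best $m$ items are familiar from heavy-hitter algorithms [18], which observe each user's favorite directly.

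**Stable committees:** Stable lotteries were introduced in [12]. Sets with $\lambda_1=O(1/k)$ exist in every election [9], and the constant was improved in [10, 11]. Section G borrows from [9] the plan of rounding a sequence of shrinking lotteries. That method discards satisfied voters between steps, and [13] implements it with $\tilde O(k)$ comparisons per user. We see one choice per user and cannot tell who is satisfied. Neoh et al. [14] give a full-information approximation scheme for $1-\lambda_1$, which does not control a small loss $\lambda_1$ multiplicatively.

## C Three Consequences of Regularity

**Lemma 1.** *Under a regular model:*

*(a) $d(Q,S)$ is nondecreasing in $Q$, nonincreasing in $S$, and at most $\sum_{i\in Q}d(i,S)$.*

*(b) $d(Q,S)\le d(Q,A)+d(A,S\cup(Q\setminus A))\le d(Q,A)+d(A,S)$ for every set $A$.*

*(c) $\lambda_\ell(S)$ is nondecreasing in $\ell$, and $\lambda_\ell(S)/\ell$ is nonincreasing. The same holds for $\mathrm{OPT}_\ell$.*

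*Proof.* Assume $Q\neq\emptyset$. Part (a) follows by applying regularity termwise to the definition of $d$ and to the identity $d(Q,S)=1-\sum_{i\in S}P_{i|Q\cup S}$.

For (b), let $V=Q\cup S\cup A$. Then
$$d(Q,S)\le1-\sum_{i\in S}P_{i|V}=\sum_{i\in Q\setminus(S\cup A)}P_{i|V}+\sum_{i\in A\setminus S}P_{i|V}.$$
The first sum is at most $d(Q,A)$, and the second equals $d(A,S\cup(Q\setminus A))$.

For (c), the first claim is immediate. Let $\ell\le\ell'$ and $|Q|\le\ell'$. Keep the $\ell$ members of $Q\setminus S$ with the largest $P_{i|Q\cup S}$, or all of them if there are fewer. They hold at least an $\ell/\ell'$ fraction of $d(Q,S)$, and deleting the other rivals cannot lower their shares. Both monotonicity properties survive minimization over $S$. $\square$

## D Proof of Lower Bound (Theorem 1)

**Theorem 1.** *Consider any algorithm, which may know $T$.*

*(a) Let $h=\min\{\ell,m\}$, $n\ge2k$ and $T\ge hn/k$. There is a RUM with $\mathrm{OPT}_\ell=0$ and $R^{\rm fix}_\ell(T)\ge hn/(16k)$.*

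*(b) Let $m\ge4$, $k\le m/(32\gamma)$, $n-1\ge km/\gamma$ and $T\le\frac\gamma4\big(\frac{n-1}{km}\big)^{\lfloor m/2\rfloor}$. There is a regular model with $R^{\rm fix}_1(T)\ge\gamma T/(4n)$.*

Part (a) is the cost of locating $h$ arms. In part (b), good arms are invisible unless about $m/2$ of them are offered together. For fixed $m,k,\gamma$, the largest allowed $T$ gives regret $\Omega(n^{\lfloor m/2\rfloor-1})$.

*Proof of (a).* Draw $a_1,\dots,a_h$ independently and uniformly from $[n]$. Each user has a uniform type $j\in[h]$, ranks $a_j$ first, and ranks the other arms by index. The set $A=\{a_1,\dots,a_h\}$ has zero loss. Moreover, $\mathbf E\sum_td(A,S_t)$ is the expected number of users who are not offered their favorite.

Fix $j$ and let $r=\lfloor n/(2k)\rfloor\ge n/(4k)$. The number of type-$j$ users is binomial with mean at least $2r$, so it is at least $r$ with probability at least $1/2$. Condition on such a type sequence, on the algorithm's randomness, and on all $a_{j'}$ with $j'\ne j$.

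Consider the auxiliary run in which type-$j$ users always choose the smallest index. It does not depend on $a_j$, and it agrees with the real run until $a_j$ is offered to a type-$j$ user. Its first $r$ type-$j$ users see at most $n/2$ arms in total, so with probability at least $1/2$ none of them sees $a_j$.

Each type therefore contributes at least $r/4$ on average. Some choice of $a_1,\dots,a_h$ then gives regret at least $hn/(16k)$ against $Q=A$. $\square$

*Proof of (b).* Let $s=\lfloor m/2\rfloor$ and $v=m-1-s\ge m/4$. For $F\subseteq[n-1]$ with $|F|\le m-1$, put $u(X)=(|X\cap F|-s)_+\le v$. For $i\in X\subseteq[n-1]$ define
$$P^F_{i|X}=\frac1{|X|},\qquad P^F_{i|X\cup\{n\}}=\frac1{2n}\Big(1+\frac{v-u(X)}{|X|}\Big),$$
and give the remaining probability to arm $n$.

Both expressions are nonincreasing in $X$, and the second is at most the first. Arm $n$ receives $1-(|X|+v-u(X))/(2n)$, which is also nonincreasing in $X$. Hence $P^F$ is regular. If $|F|=m-1$, then $\mathrm{OPT}_1\le\lambda_1(F\cup\{n\})=1/(2n)$.

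Draw $F$ uniformly among sets of size $m-1$, and run the algorithm under $P^\emptyset$. A given set of at most $k$ arms contains $s$ or more members of $F$ with probability at most $(km/(n-1))^s$. So, with probability at least $1-\gamma/4$, all $T$ offered sets contain at most $s-1$ members of $F$. The models $P^F$ and $P^\emptyset$ agree on such sets, so the two runs can be coupled to coincide on this event.

On this event, under $P^F$, every $i\in[n-1]\setminus S_t$ has
$$d(i,S_t)\ge\frac1{2n}\Big(1+\frac v{k+1}\Big)\ge\frac{1+4\gamma}{2n}.$$
A uniform $i\in[n-1]$ lies outside $S_t$ with probability at least $1-\gamma/4$. Since $(1-\gamma/4)^2(1+4\gamma)\ge1+3\gamma/2$, some pair $(F,i)$ satisfies $\mathbf E\sum_td(i,S_t)\ge(1+3\gamma/2)T/(2n)$. Subtracting the benchmark proves the claim. $\square$

## E Two Inequalities for Pivotal Winners

The learner never observes its loss. We construct an observable count that bounds the loss from above and is in turn bounded by the loss of any small set.

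**Algorithm RPW$(B,L,\theta)$ (Reinforce the Pivotal Winner).** The inputs are a base set $B$, an integer $L\ge1$ and $\theta\in(0,1/2]$. Set $\beta=\sqrt n/\theta$ and $Z_1=\dots=Z_n=0$. In each trial:

1. Let $\mu>\max_iZ_i$ solve $\sum_i\beta^2/(\mu-Z_i)^2=1$. Put
$$x_i=\mu-Z_i,\qquad w_i=\frac{\beta^2}{x_i^2}+\frac1{x_i}+\frac\theta n,\qquad p_i=\frac{w_i}{\sum_jw_j}.$$
2. Let $H=\{i:p_i\ge1/L\}$. Draw $I_1,\dots,I_L$ independently from $p$, and offer $B\cup H\cup\{I_1,\dots,I_L\}$.
3. Call the winner $y$ *pivotal* if $y\notin B\cup H$ and $y$ was drawn exactly once. In that case add $1/w_y$ to $Z_y$.

Each offered set has at most $|B|+2L$ arms. Let $N_T$ be the number of pivotal wins in the first $T$ trials. Let $\mathbf E_t$ denote expectation given the history before trial $t$, and let $M_t$ be the corresponding conditional probability of a pivotal win. Define
$$S_t^-=B\cup H_t\cup\{I_1,\dots,I_{L-1}\},\qquad g_t(i)=\mathbf E_t\,d(i,S_t^-).$$
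For each $r\le L$, the event that $I_r=i$ and $i$ is a pivotal winner has conditional probability $p_{t,i}\,g_t(i)$. These $L$ events are disjoint, so
$$\Pr\nolimits_t(i\text{ is a pivotal winner})=L\,p_{t,i}\,g_t(i).\tag{E.1}$$

**Lemma 2** (Pivotal wins bound every rival). *For all $i$ and $T$,*
$$L\,\mathbf E\sum_{t\le T}g_t(i)\le(1+2\theta)\big(\mathbf EN_T+2n/\theta\big).$$
*For $b\ge1$, with probability at least $1-ne^{-b}$,*
$$L\sum_{t\le T}g_t(i)\le(1+4\theta)\big(N_T+2nb/\theta^2\big)\quad\text{for all }i\text{ and }T.\tag{E.2}$$

*Proof.* Let
$$\Phi(Z)=\min_{\mu>\max_iZ_i}\Big\{\mu+\sum_i\frac{\beta^2}{\mu-Z_i}\Big\}.$$
The minimizer is the $\mu$ of step 1. Also $\Phi(Z)\ge\max_iZ_i$ and $\Phi(0)=2n/\theta$.

An update adds $1/w_y<x_y$ to $Z_y$, so the old $\mu$ remains feasible. Thus $\Phi$ grows by at most
$$\frac{\beta^2}{x_y-1/w_y}-\frac{\beta^2}{x_y}=\frac{\beta^2}{x_y^2\,(w_y-1/x_y)}\le1.$$
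Hence $Z_i\le N_T+2n/\theta$ after $T$ trials, on every sample path.

By Cauchy–Schwarz, $\sum_i1/x_i\le\sqrt n/\beta=\theta$, so $\sum_iw_i\le1+2\theta$. By (E.1), the increment of $Z_i$ has conditional mean at least $Lg_t(i)/(1+2\theta)$. This proves the first claim.

The increments lie in $[0,n/\theta]$. Fact 1 (Section H) with $\eta=\theta$ shows that, with probability at least $1-e^{-b}$,
$$L\sum_{t\le T}g_t(i)\le(1+2\theta)(1+\theta)\big(N_T+2n/\theta+nb/\theta^2\big)\quad\text{for all }T.$$
A union bound over $i$ gives (E.2). $\square$

**Lemma 3** (Small sets bound the pivotal wins). *Under a regular model, $M_t\le\lambda_L(B)$. Moreover, for every nonempty $A$,*
$$M_t\le\lambda_L(A)+2\sum_{i\in A}g_t(i).$$

*Proof.* Let $I=\{I_1,\dots,I_L\}$. A pivotal winner lies in $I\setminus(B\cup H_t)$. Given the draws, the winner lies there with probability $d(I,B\cup H_t)\le\lambda_L(B)$.

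For the second claim, first take $i\in A$. If $i\in H_t$ then $g_t(i)=0$, and otherwise $Lp_{t,i}<1$. By (E.1), $i$ is a pivotal winner with probability at most $g_t(i)$.

Any other pivotal winner lies in $Q=I\setminus(A\cup B\cup H_t)$. Given the draws, Lemma 1 bounds the probability that the winner lies in $Q$ by
$$d(Q,S_t\setminus Q)\le d(Q,A)+d(A,S_t)\le\lambda_L(A)+\sum_{i\in A}d(i,S_t^-).$$
Average over the draws and add the two contributions. $\square$

Both lemmas remain valid if the model changes between trials, with $d$ and $\lambda_L$ computed in the current model.

## F Proof of Regret Bound for RPW

**Theorem 2.** *Let $k\ge21m/\gamma$. Under every regular model, RPW$(\emptyset,\lfloor k/2\rfloor,\gamma/10)$ satisfies*
$$R^{\rm fix}_\ell(T)\le1000\,\frac{\min\{\ell,m\}\,n}{\gamma^2k}\qquad\text{for all }\ell\text{ and }T.$$
*For $\ell=n$ the bound also holds under any sequence of regular models fixed in advance, with $T\,\mathrm{OPT}_n$ replaced by the least cumulative loss of a fixed set of at most $m$ arms.*

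The second statement covers an arbitrary fixed sequence of rankings. The expected number of users who miss their favorite is then at most $1+\gamma$ times that of the best $m$ arms in hindsight, plus a term independent of $T$.

*Proof.* Let $L=\lfloor k/2\rfloor$ and $\theta=\gamma/10$, so that $L\ge m/\theta$. Fix a nonempty $A$ with $|A|\le m$. Let $\Lambda_\ell$ be the sum of $\lambda_\ell(A)$ over the $T$ trials, each term computed in that trial's model. Let $G=\max_i\mathbf E\sum_{t\le T}g_t(i)$.

Lemmas 2 and 3 give
$$LG\le(1+2\theta)(\Lambda_L+2mG+2n/\theta).$$
We have $m\le\theta L$, and $(1+2\theta)/(1-2\theta-4\theta^2)\le1+6\theta$ for $\theta\le1/10$. Solving for $G$,
$$G\le(1+6\theta)\frac{\Lambda_L}L+\frac{3.2\,n}{\theta L}.$$

Now fix $Q$ with $|Q|\le\ell$. If $\ell<m/\theta$, then $\ell\le L$, and Lemma 1(a,c) gives
$$\mathbf E\sum_td(Q,S_t)\le\ell G\le(1+6\theta)\Lambda_\ell+\frac{3.2\,\ell n}{\theta L}.$$
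If $\ell\ge m/\theta$, put $\ell'=\min\{\ell,L\}\ge m/\theta$. Then $\Lambda_L/L\le\Lambda_{\ell'}/\ell'\le\theta\Lambda_\ell/m$, and Lemma 1(a,b) gives
$$\mathbf E\sum_td(Q,S_t)\le\Lambda_\ell+mG\le(1+1.6\,\theta)\Lambda_\ell+\frac{3.2\,mn}{\theta L}.$$
Both bounds are at most $(1+\gamma)\Lambda_\ell+3.2\min\{\ell,m\}\,n/(\theta^2L)$. Use $L\ge k/3$ and minimize over $A$. $\square$

## G Results for the Stronger Notion of Regret

Theorem 2 leaves open the possibility that each offered set has a different strong rival. For RUMs we can rule this out.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let the model be a RUM, let $k\ge Cm\gamma^{-2}\ln(2/\gamma)$, and let $\delta\in(0,1)$. The algorithm RAF below offers at most $k$ arms per trial, and there is an event $\mathcal E$ of probability at least $1-\delta$ such that*
$$\mathbf E\Big[\mathbb 1_{\mathcal E}\,\max_\ell R_\ell^{\rm best}(\infty)\Big]\le C\,\frac{mn}{\gamma^4k}\,\ln\frac km\,\ln\frac n\delta .$$
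*In particular, for $T\ge2$ and $\delta=1/T$, the expectation of $\max_\ell R^{\rm best}_\ell(T)$ exceeds this bound by at most $1$.*

A completed run of RPW defines a *lottery* over sets: pick one of its trials $t$ uniformly, and return $B\cup H_t$ together with $L-1$ fresh draws from $p_t$. A lottery $\mathcal D$ is *$\alpha$-stable* if $\mathbf E_{R\sim\mathcal D}\,d(i,R)\le\alpha$ for all $i$. For the lottery of a run, this expectation is the time average of $g_t(i)$.

The algorithm repeatedly adds samples from its current lottery to a permanent base and halves the number of random draws.

**Parameters.** Let $\theta=\gamma/100$ and $b=\ln(5n^2/\delta)$. Let $L$ be the largest power of two with $L\ge m/\theta$ and $1700(L/\theta)\ln(L/m)\le k$. It exists if $C$ is large enough, and maximality gives
$$1/L\le3400\ln(k/m)/(\theta k).\tag{G.1}$$
For $0\le j\le J=\log_2L$, set
$$\theta_j=\frac\theta{(j+1)^2},\quad L_j=\frac L{2^j},\quad K_j=\Big\lceil\frac{2nb}{\theta_j^3}\Big\rceil,\quad c_j=1+\Big\lceil\frac1{\theta_j}\ln\frac L{m\theta_j^6}\Big\rceil .$$

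**Algorithm RAF (Reinforce and Freeze).**

1. *Stage $0$.* Run RPW$(\emptyset,L,\theta)$ until it has $K_0$ pivotal wins, which may never happen. If this takes $T_0$ trials, let $\mathcal D_0$ be the lottery of the run and $B_0=\emptyset$. Put
$$a=\frac{K_0}{LT_0},\qquad a_0=(1+6\theta)a,\qquad a_j=(1+12\theta_j)a_{j-1}.$$
2. *Stage $j=1,\dots,J$.* Make attempts until one is accepted. In an attempt, let $U$ be the union of $c_j$ independent samples from $\mathcal D_{j-1}$, and run RPW$(U,L_j,\theta_j)$ for $T_j=\lceil K_j/(L_ja)\rceil$ trials. Accept if there are at most $(1+6\theta_j)a_{j-1}L_jT_j$ pivotal wins. On acceptance, set $B_j=U$ and let $\mathcal D_j$ be the lottery of the run.
3. Offer $B_J$ forever.

Since $T_0\ge K_0$ and $\sum_{j\ge1}\theta_j\le\theta$, we have $a\le1/L$ and $a\le a_j\le e^{18\theta}a\le2a$. Write $\rho=\mathrm{OPT}_L/L$.

Call a run *sound* if it satisfies (E.2) with its own parameters. For stage $0$ we also require, for all $i$ and $T$,
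$$N_T\le(1+\theta)\Big(\sum_{t\le T}M_t+\frac b\theta\Big),\qquad\sum_{t\le T}d(i,S_t^-)\le2\Big(\sum_{t\le T}g_t(i)+b\Big).\tag{G.2}$$
By Lemma 2 and Fact 1, stage $0$ is unsound with probability at most $(2n+1)e^{-b}$. Given the past, an attempt is unsound with probability at most $ne^{-b}$.

We use three lemmas. The first is the only step that needs rankings rather than regularity.

**Lemma 4** (Freezing a lottery). *Under a RUM, let $\mathcal D$ be an $\alpha$-stable lottery over nonempty sets $R\supseteq B$ with $|R\setminus B|\le s$. Let $U$ be the union of $c$ independent samples, and let $\tau\in(0,1)$. There is a quantity $\xi(U)\ge0$ such that*
$$d(Q,U)\le\frac{\alpha|Q|}{1-\tau}+\xi(U)\ \text{ for all }Q,\qquad\mathbf E\,\xi(U)\le(1-\tau)^{c-1}\frac{s\alpha}\tau .$$

The error is proportional to $\alpha$. This is what preserves a multiplicative guarantee when the optimum is tiny.

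**Lemma 5** (The first stage). *If stage $0$ is sound, it contributes at most $7mnb/(\theta^3L)$ to each $R^{\rm best}_\ell$, whether or not it ends. If it is sound and ends, then $\mathcal D_0$ is $a_0$-stable and $a\le(1+4\theta)\rho$.*

**Lemma 6** (One attempt). *Condition on the history before an attempt in stage $j\ge1$, and suppose that $\mathcal D_{j-1}$ is $a_{j-1}$-stable. Then:*

*(a) $d(Q,U)\le e^{19\theta}a|Q|+\xi(U)$ for all $Q$, where $\xi(U)\ge0$ and $\mathbf E\,\xi(U)\le(m/L)\,\theta_j^4L_ja$.*

*(b) The attempt is accepted with probability at least $1/2$.*

*(c) If it is sound and accepted, then $\mathcal D_j$ is $a_j$-stable.*

*Proof of Theorem 3.*

**Set sizes.** Each sample from $\mathcal D_{j-1}$ adds at most $4L_j$ arms to $B_{j-1}$. Since $\ln(L/m)\ge\ln(1/\theta)>4$, we have $c_j\le8(j+1)^3\theta^{-1}\ln(L/m)$. As $\sum_{j\ge1}(j+1)^32^{-j}=51$, every offered set has size at most
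$$2L+\sum_{j\ge1}4c_jL_j\le1700(L/\theta)\ln(L/m)\le k.$$

**From a linear bound to the benchmark.** For $\xi\ge0$, we claim that
$$d(Q,U)\le(1+\gamma)\rho|Q|+\xi\ \text{ for all }|Q|\le\ell\quad\Longrightarrow\quad\lambda_\ell(U)\le(1+\gamma)\mathrm{OPT}_\ell+\xi.\tag{G.3}$$
For $\ell\le L$ this holds because $\ell\rho\le\mathrm{OPT}_\ell$, by Lemma 1(c). For $\ell>L$, let $A$ attain $\mathrm{OPT}_\ell$. Lemma 1(b,c) gives
$$\lambda_\ell(U)\le\mathrm{OPT}_\ell+d(A,U)\le\mathrm{OPT}_\ell+2m\rho+\xi\le(1+2\theta)\mathrm{OPT}_\ell+\xi .$$

**The good event.** Let $\mathcal E$ be the event that all runs are sound. Call an attempt *clean* if all runs before it were sound. By Lemmas 5 and 6(c) and induction, a clean attempt meets the hypothesis of Lemma 6. By Lemma 6(b), each stage therefore has at most two clean attempts in expectation.

The first unsound run is either stage $0$ or a clean attempt. Hence
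$$\Pr(\mathcal E^c)\le(2n+1+2Jn)e^{-b}\le\delta .$$

**Regret.** In a clean attempt, Lemma 5 gives $e^{19\theta}a\le e^{23\theta}\rho\le(1+\gamma)\rho$. Every set offered in the attempt contains $U$. By Lemma 6(a) and (G.3), each of its trials adds at most $\xi(U)$ to $R^{\rm best}_\ell$, for all $\ell$ at once. Since $L_ja\le1$, the expected cost of the attempt is at most
$$\frac mL\,\theta_j^4L_jaT_j\le\frac mL\,\theta_j^4(K_j+1)\le\frac{4\theta_jmnb}L .$$
All clean attempts together thus cost at most $8\theta mnb/L$ in expectation. On $\mathcal E$, every attempt is clean.

Finally, $L_J=1$ and every $p_i$ is less than $1$, so $H_t=\emptyset$ in stage $J$. Hence $\mathcal D_J$ is the point mass on $B_J$. On $\mathcal E$ this gives $\lambda_1(B_J)\le a_J\le(1+\gamma)\rho$. By Lemma 1(a) and (G.3), step 3 adds no regret.

Adding the cost of stage $0$, the total is at most $8mnb/(\theta^3L)$. Now apply (G.1). The last statement of the theorem follows because each trial costs at most $1$. $\square$

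### G.1 Proof of Lemma 4

For a ranking $\pi$ and nonempty sets $Q,S$, write $Q\succ_\pi S$ if the best arm of $Q$ is strictly above the best arm of $S$. Then $d(Q,S)=\Pr_\pi(Q\succ_\pi S)$. Define
$$\varphi_\pi(S)=\Pr_{R\sim\mathcal D}(R\succ_\pi S),\qquad\xi(U)=\Pr_\pi\big(\varphi_\pi(U)>\tau\big).$$

Suppose that $Q\succ_\pi U$ and $\varphi_\pi(U)\le\tau$. Then $Q\succ_\pi R$ for every $R$ with $R\not\succ_\pi U$, and such $R$ have probability at least $1-\tau$. Averaging over $\pi$,
$$d(Q,U)\le\frac{\mathbf E_R\,d(Q,R)}{1-\tau}+\xi(U)\le\frac{\alpha|Q|}{1-\tau}+\xi(U).$$

To bound $\xi$, let $q_\pi=\Pr_R(\varphi_\pi(R)>\tau)$. The value of $\varphi_\pi$ on a union is its minimum over the parts, so $\mathbf E\,\xi(U)=\mathbf E_\pi q_\pi^c$.

We claim that $q_\pi\le1-\tau$. If $q_\pi>0$, choose $R^\circ$ with the highest-ranked best arm among the sets in the support that have $\varphi_\pi>\tau$. Every $R\succ_\pi R^\circ$ in the support has $\varphi_\pi(R)\le\tau$, and these sets have total probability $\varphi_\pi(R^\circ)>\tau$. This proves the claim.

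Markov's inequality also gives $q_\pi\le\mathbf E_R\varphi_\pi(R)/\tau$. For independent $R,R'\sim\mathcal D$,
$$\mathbf E_\pi\mathbf E_R\,\varphi_\pi(R)=\mathbf E\,d(R',R)\le\mathbf E\sum_{i\in R'\setminus B}d(i,R)\le s\alpha .$$
Bound $c-1$ factors of $q_\pi^c$ by $1-\tau$, and the last factor by Markov's inequality. $\square$

### G.2 Proof of Lemma 5

Throughout stage $0$ we have $N_T\le K_0$, and $2nb/\theta^2\le\theta K_0$. So (E.2) gives
$$\sum_{t\le T}g_t(i)\le(1+6\theta)K_0/L\quad\text{for all }i.\tag{G.4}$$

Let $A$ attain $\mathrm{OPT}_\ell$. By Lemma 1,
$$\lambda_\ell(S_t)-\mathrm{OPT}_\ell\le d(A,S_t)\le\sum_{i\in A}d(i,S_t^-).$$
By (G.2) and (G.4), the stage costs at most $2m(1.06K_0/L+b)$. This is at most $7mnb/(\theta^3L)$, because $K_0\le3nb/\theta^3$ and $L\le n$.

Suppose that the stage ends. Dividing (G.4) by $T_0$ shows that $\mathcal D_0$ is $a_0$-stable. Apply Lemma 3 to a set attaining $\mathrm{OPT}_L$, together with (G.2) and (G.4):
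$$K_0\le(1+\theta)\Big(T_0\,\mathrm{OPT}_L+\frac{2m(1+6\theta)K_0}L+\frac b\theta\Big)\le(1+\theta)T_0\,\mathrm{OPT}_L+2.2\,\theta K_0 .$$
Here we used $m\le\theta L$, $b/\theta\le\theta^2K_0$ and $\theta\le1/100$. Rearranging gives $a\le(1+4\theta)\rho$. $\square$

### G.3 Proof of Lemma 6

(a) Apply Lemma 4 with $B=B_{j-1}$, $s=4L_j$, $\alpha=a_{j-1}\le2a$ and $\tau=\theta_j$. The slope is $a_{j-1}/(1-\theta_j)\le e^{19\theta}a$. By the choice of $c_j$,
$$\mathbf E\,\xi(U)\le\frac{m\theta_j^6}L\cdot\frac{8L_ja}{\theta_j}\le\frac mL\,\theta_j^4L_ja .$$

(b) By Markov's inequality, $\xi(U)\le\theta_jL_ja$ with probability at least $1-\theta_j^3$. In that case Lemmas 3 and 4 give, in every trial of the attempt,
$$M_t\le\lambda_{L_j}(U)\le\frac{L_ja_{j-1}}{1-\theta_j}+\theta_jL_ja\le(1+3\theta_j)a_{j-1}L_j .$$
Also $b/\theta_j\le\theta_jK_j$ and $K_j\le a_{j-1}L_jT_j$. By Fact 1, with probability at least $1-e^{-b}$ the number of pivotal wins is then at most
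$$(1+\theta_j)(1+4\theta_j)\,a_{j-1}L_jT_j,$$
which is below the acceptance threshold. Finally, $1-\theta_j^3-e^{-b}\ge1/2$.

(c) For a sound and accepted attempt, (E.2) gives
$$\frac1{T_j}\sum_tg_t(i)\le(1+4\theta_j)\Big((1+6\theta_j)a_{j-1}+\frac{\theta_jK_j}{L_jT_j}\Big)\le(1+4\theta_j)(1+7\theta_j)\,a_{j-1}\le a_j .\qquad\square$$

### G.4 Identifying One Set

**Corollary 1.** *Assume the hypotheses of Theorem 3, and let $\varepsilon\in(0,1/k]$. With probability at least $1-2\delta$, a variant of RAF stops after*
$$O\big(n\,\gamma^{-3}\varepsilon^{-1}\log^6k\,\log^2(n/\delta)\big)$$
*trials and returns a set $B$ with $|B|\le k$ and*
$$\lambda_\ell(B)\le(1+\gamma)\mathrm{OPT}_\ell+2\ell\varepsilon\qquad\text{for every }\ell .$$

*Proof.* End stage $0$ after $\lceil K_0/(L\varepsilon)\rceil$ trials if it has not ended earlier, define $a$ as before, and return $B_J$.

If stage $0$ is sound, (G.4) still holds, so $\mathcal D_0$ is $a_0$-stable. Now $\varepsilon/2\le a\le\max\{(1+4\theta)\rho,\varepsilon\}$. Lemma 6 and the bound on $\Pr(\mathcal E^c)$ are unchanged. On $\mathcal E$ we therefore have
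$$\lambda_1(B_J)\le a_J\le(1+\gamma)\rho+2\varepsilon,\tag{G.5}$$
and (G.3) applies with $\xi=2\ell\varepsilon$.

By Lemma 6(b), the probability that some stage has more than $\lceil2b\rceil$ clean attempts is at most $Je^{-b}\le\delta$. Each run in stage $j$ takes at most $2K_j/(L_j\varepsilon)+1$ trials. Summing over $j$ gives the stated count. $\square$

Letting $\varepsilon\to0$ yields a statement about elections. Every distribution over rankings has a set of $O(m\gamma^{-2}\log(2/\gamma))$ arms whose loss is at most $(1+\gamma)\mathrm{OPT}_\ell$ for all $\ell$ simultaneously, even though the optimal $m$-set may change with $\ell$.

Taking instead $\gamma=1$, $m=\lfloor k/C\rfloor$ and $\varepsilon=1/k$, for $k\ge C$, makes $L=\Omega(k)$. Since $\rho\le1/L$, inequality (G.5) gives $\lambda_1(B)=O(1/k)$. This recovers the guarantee of [9], with a worse constant, from $\tilde O(nk)$ users who make one choice each.

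### G.5 Computation and Remaining Questions

RPW stores $n$ numbers and solves one monotone scalar equation after each pivotal win. RAF can reconstruct $\mathcal D_j$ from the times and identities of the $O(K_j)$ pivotal wins in the corresponding run. Neither algorithm enumerates sets.

We do not know whether Theorem 3 extends to all regular models. Theorem 1(b) is proved only for the regular class, so the best dependence of $k$ on $\gamma$ for RUMs also remains open.

## H Technical Fact

**Fact 1.** *Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$, and let $\eta,b>0$. Each of the following holds for all $T$ simultaneously with probability at least $1-e^{-b}$:*
$$\sum_{t\le T}\bar X_t\le(1+\eta)\Big(\sum_{t\le T}X_t+\frac b\eta\Big),\qquad\sum_{t\le T}X_t\le(1+\eta)\Big(\sum_{t\le T}\bar X_t+\frac b\eta\Big).$$

*Proof.* By convexity, $\mathbf E_te^{sX_t}\le\exp((e^s-1)\bar X_t)$ for every real $s$. So $\exp\big(s\sum X_t-(e^s-1)\sum\bar X_t\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $e^b$ with probability at least $1-e^{-b}$. Take $s=-\ln(1+\eta)$ for the first claim and $s=\ln(1+\eta)$ for the second, and use $\eta/(1+\eta)\le\ln(1+\eta)\le\eta$. $\square$

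## References

[1] A. Agarwal, N. Johnson, and S. Agarwal. Choice Bandits. In *NeurIPS*, 2020.

[2] M. Dudík, K. Hofmann, R. E. Schapire, A. Slivkins, and M. Zoghi. Contextual Dueling Bandits. In *COLT*, 2015.

[3] M. Zoghi, Z. Karnin, S. Whiteson, and M. de Rijke. Copeland Dueling Bandits. In *NeurIPS*, 2015.

[4] A. Saha and A. Gopalan. PAC Battling Bandits in the Plackett-Luce Model. In *ALT*, 2019.

[5] Y. Guan. Bandits with Probing: Optimal Coverage and the Role of Feedback. arXiv:2609.15248, 2026.

[6] M. Simchowitz, K. Jamieson, and B. Recht. Best-of-K Bandits. In *COLT*, 2016.

[7] N. Cesa-Bianchi and M. Papini. m-Set Adversarial Bandits with Winner Feedback. arXiv:2610.10128, 2026.

[8] E. Elkind, J. Lang, and A. Saffidine. Condorcet Winning Sets. *Social Choice and Welfare*, 44:493–517, 2015.

[9] Z. Jiang, K. Munagala, and K. Wang. Approximately Stable Committee Selection. In *STOC*, 2020.

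[10] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang. Six Candidates Suffice to Win a Voter Majority. In *STOC*, 2025.

[11] H. Song, T. Nguyen, and Y.-S. Lin. A Few Good Choices. arXiv:2506.22133, 2025.

[12] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group Fairness in Committee Selection. In *EC*, 2019.

[13] N. Haghtalab, A. D. Procaccia, H. Shao, S. L. Wang, and K. Yang. Pluralistic Leaderboards. arXiv:2606.02547, 2026.

[14] T. Y. Neoh, N. Teh, J. Q. Chooi, P. W. Goldberg, and M. Tambe. Efficient Ensemble Selection from Binary and Pairwise Feedback. arXiv:2605.09588, 2026.

[15] J.-Y. Audibert and S. Bubeck. Minimax Policies for Adversarial and Stochastic Bandits. In *COLT*, 2009.

[16] K. L. Clarkson. Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small. *Journal of the ACM*, 42(2):488–499, 1995.

[17] D. D. Sleator and R. E. Tarjan. Amortized Efficiency of List Update and Paging Rules. *Communications of the ACM*, 28(2):202–208, 1985.

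[18] R. Berinde, P. Indyk, G. Cormode, and M. J. Strauss. Space-Optimal Heavy Hitters with Strong Error Bounds. *ACM Transactions on Database Systems*, 35(4), 2010.
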